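# FAST INCREMENTAL EM WITH A SMOOTH M STEP: $\sqrt n/\epsilon$ ITERATIONS AT HIGH ACCURACY, AND WHERE THIS RATE STOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast Incremental EM (FIEM) is known to reach an $\epsilon$-stationary point of a likelihood with $n$ examples in $O(n^{2/3}\epsilon^{-1})$ or $O(\sqrt n\,\epsilon^{-3/2})$ iterations. We add two regularity conditions to the usual assumptions: the M step has a Lipschitz Jacobian, and the Lipschitz constants of the E steps have a bounded fourth-power mean. We then prove that the FIEM recursion, with a path-dependent on/off step size and an averaged output, needs
$$O\big(\sqrt n\,\epsilon^{-1}+n^{2/3}\epsilon^{-11/12}\big)$$
iterations in expectation. This is $O(\sqrt n/\epsilon)$ when $\epsilon\le n^{-2}$.

The second term is necessary for $n^{-2}\le\epsilon\le cn^{-4/11}$. This lower bound is proved on a Gaussian latent model of large dimension. It holds for all non-anticipating step sizes of order at most $n^{-1/2}$ and all bounded non-anticipating control variate coefficients.

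*Index Terms*— Large Scale Learning, Non convex optimization, Expectation Maximization, Control Variate, Lower bounds.

## 1. INTRODUCTION

Each iteration of EM [1] computes a conditional expectation, or E step, for each of the $n$ examples. Incremental and online versions [2, 3] process a few examples at a time. FIEM [4] does so with a control variate taken from SAGA [5].

Gach, Fort and Moulines [6, 7] asked whether FIEM needs only of order $\sqrt n$ iterations to bring the squared norm of the EM mean field below $\epsilon$. They proved the bound $\sqrt n\,\epsilon^{-3/2}$. It improves on the bound $n^{2/3}\epsilon^{-1}$ of [4] only when both are below $n$, the cost of initialization. They also proposed to tune the coefficient of the control variate.

The rate $n+\sqrt n/\epsilon$ was later reached by SPIDER-EM [8], which uses a different, recursive estimator. This rate is optimal for finite sums with Lipschitz gradients [9]. For FIEM, SAGA and SVRG, the published bounds of order $1/\epsilon$ that we know keep the factor $n^{2/3}$ [4, 7, 10], even with a Lipschitz Hessian [11].

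This paper answers the question of [6] for FIEM itself, when the M step is smooth. Theorem 1 shows that $O(\sqrt n/\epsilon+n^{2/3}\epsilon^{-11/12})$ iterations suffice. Theorem 2 shows that the second term cannot be removed by adaptive step sizes of order at most $n^{-1/2}$, even with a bounded adaptive coefficient. This range contains the step sizes of the convergence bounds in [4, 6, 7].

Several ideas come from earlier work.

- Fang, Lin and Zhang [12] showed that a Lipschitz Hessian speeds up averaged stochastic gradient descent. They split a local quadratic model into convex and concave parts, and we use the same splitting. Here the field is not a gradient, and the noise level is created by the past motion of the algorithm.
- A cube root of a curvature multiplies $n^{2/3}$ in the bound of [13] for a regularized SVRG. Our exponent $11/12$ corresponds to the curvature $\epsilon^{1/4}$.
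- Lower bounds specific to stochastic gradient descent appear in [14]. Ours uses a chain in the style of [15], with a smooth selector of its last active coordinate as in [16].

The results describe FIEM, not the best possible algorithm. Accelerated methods for smooth finite sums have a better dependence on $\epsilon$ [17].

Section 2 gives the setting and the step size rule. Section 3 states the results, which are proved in Sections 4 and 5.

## 2. INCREMENTAL EM ALGORITHMS

The objective is $F=n^{-1}\sum_{i=1}^n\mathcal L_i+\mathsf R$, where
$$\mathcal L_i(\theta)=\psi(\theta)-\Lambda_i(\phi(\theta)),\qquad \Lambda_i(\eta)=\log\int_{\mathsf Z}h_i(z)e^{\langle s_i(z),\eta\rangle}\mu(\mathrm dz).$$
Assumptions A1 to A3 are those of [6].

**A1** *The parameter set $\Theta\subseteq\mathbb R^d$ is open and $\mu$ is $\sigma$-finite. All functions are measurable, $h_i\ge0$, and $s_i,\phi$ take values in $\mathbb R^q$. Each $\mathcal L_i$ is finite on $\Theta$.*

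**A2** *Under the law proportional to $h_ie^{\langle s_i,\phi(\theta)\rangle}\mathrm d\mu$, the statistic $s_i$ has a mean $\bar s_i(\theta)$. For each $s\in\mathbb R^q$, the function $\psi+\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$.*

Define the mean field and the Lyapunov function
$$h(s)=\frac1n\sum_{i=1}^n\bar s_i\circ\mathsf T(s)-s,\qquad V=F\circ\mathsf T.$$
A point $s$ is *$\epsilon$-stationary* if $\|h(s)\|^2\le\epsilon$.

**A3** *The maps $\phi,\psi,\mathsf R,\mathsf T$ are $C^1$. The matrix $B(s)=\nabla(\phi\circ\mathsf T)(s)$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, with $L_i>0$, and $Bh$ is $L_{\dot V}$-Lipschitz.*

These assumptions give $\nabla V=-Bh$ [7, Proposition 1]. We add the following.

**A4** *The map $B$ is $L_B$-Lipschitz. The starting point satisfies $V(\widehat S^0)-\inf V\le\Delta$ for some $\Delta\ge1$.*

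A Lipschitz $B$ is also assumed in [4]. Put $\bar L=(n^{-1}\sum_iL_i^4)^{1/4}$. In Lemma 1, Theorem 1 and Section 4, the constants $c,C,\gamma_0>0$ depend only on $v_{\min},v_{\max},L_{\dot V},L_B,\bar L$. The values of $c,C$ may change from line to line.

### 2.1. Smoothness of the mean field

No higher-order smoothness of the E step has to be assumed, because the exponential family provides it. Write $\langle v,v'\rangle_a=\langle B(a)v,v'\rangle$, with norm $\|\cdot\|_a$.

**Lemma 1** *Assume A1 to A4. The Jacobian $A=\nabla h$ is bounded by $C$ and is $C$-Lipschitz. Each $A(a)$ is self-adjoint for $\langle\cdot,\cdot\rangle_a$, with spectrum in $[-1,\infty)$. For all $a,z,v\in\mathbb R^q$,*
$$\|h(z+v)-h(z)-A(a)v\|\le C(\|z-a\|+\|v\|)\|v\|,\tag{1}$$
$$V(z+v)\le V(z)+\langle\nabla V(z),v\rangle-\tfrac12\langle A(a)v,v\rangle_a+C\big(\|z-a\|+\|v\|+\|h(z)\|\big)\|v\|^2.\tag{2}$$

### 2.2. FIEM with a coefficient

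> **Algorithm 1.** Set $\mathsf S_{0,i}=\bar s_i\circ\mathsf T(\widehat S^0)$ for all $i$. For $k\ge0$:
>
> 1. Draw $I_{k+1}$ uniformly in $\{1,\dots,n\}$. Obtain $\mathsf S_{k+1,\cdot}$ from $\mathsf S_{k,\cdot}$ by replacing entry $I_{k+1}$ with $\bar s_{I_{k+1}}\circ\mathsf T(\widehat S^k)$. Update the mean $\widetilde S^{k+1}$ of the entries.
> 2. Choose $\gamma_{k+1}\ge0$ and $\lambda_{k+1}\in\mathbb R$.
> 3. Draw $J_{k+1}$ uniformly in $\{1,\dots,n\}$, and set
> $$\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}\Big(\bar s_{J_{k+1}}\circ\mathsf T(\widehat S^k)-\widehat S^k+\lambda_{k+1}\big(\widetilde S^{k+1}-\mathsf S_{k+1,J_{k+1}}\big)\Big).$$

Each index is drawn independently of the past. FIEM is the case $\lambda_k=1$, online EM is the case $\lambda_k=0$, and a variable coefficient was proposed in [6]. The initialization costs $n$ E steps, and an iteration costs at most two.

### 2.3. A step size rule

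We pause the update whenever the memory is too stale. Let $X_{k,i}$ be the iterate at which $\mathsf S_{k,i}$ was computed, and let $\pi_i=L_i^4/\sum_jL_j^4$. Given $r\in(0,1]$ and $\gamma\in(0,1]$, set
$$\varrho=(r^3/\gamma)^{1/2},\qquad N=\lceil\Delta/(\gamma r^4)\rceil,\qquad \ell=\lceil1/(\gamma r)\rceil\le N.$$
Run Algorithm 1 with $\lambda_k=1$ and
$$\gamma_{k+1}=\gamma\,\mathbf 1\{\mathsf d_{k+1}\le\varrho\},\qquad \mathsf d_{k+1}^4=\sum_i\pi_i\|\widehat S^k-X_{k+1,i}\|^4.\tag{3}$$

An iteration is a *move* if $\gamma_{k+1}=\gamma$ and a *pause* otherwise. Every run of pauses ends almost surely, since the memory keeps being refreshed. Let $x_0=\widehat S^0$ and let $x_l$ be the iterate after $l$ moves. Stop at the iteration $K$ of the $2N$-th move, and return
$$\overline S=\frac1\ell\sum_{l=\tau}^{\tau+\ell-1}x_l,\tag{4}$$
where $\tau$ is uniform on $\{0,\dots,N-1\}$ and independent of the run.

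The rule requires storing the $X_{k,i}$, but no further E step and no sum over the examples. Indeed, $\mathsf d_{k+1}^4$ is a polynomial in $\widehat S^k$ determined by $O(q^2)$ running sums.

## 3. FIEM: SHARP NON ASYMPTOTIC RATES

**Theorem 1** *Assume A1 to A4. There is $\gamma_0\in(0,1/2]$ such that, for all $r\in(0,1]$ and $0<\gamma\le\gamma_0$, FIEM with (3) and (4) satisfies*
$$\mathbb E\|h(\overline S)\|\le Cr^2,\qquad \mathbb E[K]\le\frac{C\Delta}{\gamma r^4}\Big(1+n\gamma^2+n\gamma^{3/2}r^{1/2}\Big).$$
*In particular, for $\epsilon\in(0,1]$, the choices $r=c\,\epsilon^{1/4}$ and $\gamma=\gamma_0\min\{n^{-1/2},n^{-2/3}r^{-1/3}\}$ give*
$$\mathbb E\|h(\overline S)\|\le\sqrt\epsilon,\qquad \mathbb E[K]\le C\Delta\Big(\frac{\sqrt n}{\epsilon}+\frac{n^{2/3}}{\epsilon^{11/12}}\Big).$$

The criterion of [6] is $\mathbb E\|h\|^2\le\epsilon$. To meet it, make two independent runs and keep the output with the smaller $\|h\|$. The comparison costs $2n$ E steps, and the claim follows from $\min(a,b)^2\le ab$.

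The exponents have a heuristic explanation. When $\|h\|\approx r^2$, the iterate travels a distance $n\gamma r^2$ during the life of a memory entry. The noise variance is then $\sigma^2\approx(n\gamma r^2)^2$. The classical descent argument needs $\gamma\sigma^2\lesssim r^4$, which forces $\gamma\lesssim n^{-2/3}$. We show that $\gamma\sigma^2\lesssim r^3$ is enough.

For $\Gamma\ge1$, a *$\Gamma$-tuning* is any way of performing step 2 of Algorithm 1 with
$$0\le\gamma_k\le\Gamma/\sqrt n,\qquad|\lambda_k|\le\Gamma.$$
It may use the whole past, independent randomness and full knowledge of the model. It may not use indices that have not yet been drawn.

**Theorem 2** *There is an absolute constant $C_0$ with the following property. For each $\Gamma\ge1$ there are $c,n_0>0$ such that, for $n\ge n_0$ and $\epsilon\le cn^{-4/11}$, some model satisfies A1 to A4 with*
$$v_{\min}=\tfrac12,\quad v_{\max}=\tfrac32,\quad L_i=\tfrac94,\quad L_{\dot V},L_B\le C_0,\quad\Delta=1,$$
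*and is hard in this sense. For every $\Gamma$-tuning, with probability at least $3/4$, no linear combination of $\widehat S^0,\dots,\widehat S^{K_{\max}}$ is $\epsilon$-stationary, provided that either*

*(i) $\epsilon\ge n^{-2}$ and $K_{\max}\le c\,n^{2/3}\epsilon^{-11/12}$; or*

*(ii) $\epsilon<n^{-2}$, $K_{\max}\le c\sqrt n/\epsilon$, and the tuning also satisfies $\gamma_k|\lambda_k|\le1/(2\sqrt n)$.*

The dimension of this model grows with $n$ and $1/\epsilon$. Step sizes of larger order than $n^{-1/2}$ are not covered.

**Corollary 3** *Fix $\Gamma\ge1$. Consider all models, in all dimensions, that satisfy A1 to A4 with the constants of Theorem 2. Allow all $\Gamma$-tunings with $\gamma_k|\lambda_k|\le1/(2\sqrt n)$, and any linear combination of the iterates as output. For $n\ge n_0$ and $\epsilon\le1$, the worst-case number of E steps needed to be $\epsilon$-stationary with probability at least $1/2$ is of exact order*
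$$n+\frac{\sqrt n}{\epsilon}+\frac{n^{2/3}}{\epsilon^{11/12}}.$$

*Proof.* For the upper bound, use Theorem 1 at accuracy $\epsilon/16$, and apply Markov's inequality to $\|h(\overline S)\|$ and to $K$. For $\epsilon\le cn^{-4/11}$, the lower bound is Theorem 2. For larger $\epsilon$, the expression is $O(n)$, the cost of initialization. ∎

Within this class of tunings, FIEM therefore matches the bound of SPIDER-EM except when $n^{-2}\ll\epsilon\ll n^{-4/11}$. Tuning the coefficient does not change the worst-case order.

The proof of Theorem 1 uses the model only through $\nabla V=-Bh$, the bounds in A3 and A4, and Lemma 1. It thus also applies to SAGA with two independent indices [10], on finite sums whose components have Lipschitz gradients and whose average is bounded below with a Lipschitz Hessian. Take $B=\mathrm I$ and $h=-\nabla F$, after scaling so that $\nabla^2F\preceq\mathrm I$.

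## 4. PROOF OF THE UPPER BOUND

### 4.1. Proof of Lemma 1

The map $\eta=\phi\circ\mathsf T$ is continuous and strongly monotone, hence a bijection of $\mathbb R^q$. By A1, each $\Lambda_i$ is finite everywhere, hence smooth. Moreover $\bar s_i\circ\mathsf T=\nabla\Lambda_i\circ\eta$. By A3, $0\preceq\nabla^2\Lambda_i\preceq\beta_i\mathrm I$ everywhere, with $\beta_i=L_i/v_{\min}$.

Under each law in A2 and for each unit vector $v$, the variable $Y=\langle v,s_i-\bar s_i\rangle$ thus satisfies $\log\mathbb Ee^{tY}\le\beta_it^2/2$. This gives $\mathbb E|Y|^3\le8\beta_i^{3/2}$. The tensor $\nabla^3\Lambda_i$ is the third central moment of $s_i$, so Hölder's inequality yields $\|\nabla^3\Lambda_i\|\le8\beta_i^{3/2}$.

With $\Lambda=n^{-1}\sum_i\Lambda_i$, we have $A=(\nabla^2\Lambda\circ\eta)B-\mathrm I$. This proves the claims on $A$, and (1) follows. For (2), integrate over $t\in[0,1]$ the identity
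$$\nabla V(z+tv)-\nabla V(z)=-B(z+tv)\big(h(z+tv)-h(z)\big)-\big(B(z+tv)-B(z)\big)h(z).\qquad∎$$

### 4.2. An auxiliary sequence

The moves satisfy $x_{l+1}=x_l+\gamma(h(x_l)+\xi_{l+1})$. Let $\mathcal G_l$ contain everything up to the creation of $x_l$, including the coins defined below up to index $l$. By (3),
$$\mathbb E[\xi_{l+1}\mid\mathcal G_l]=0,\qquad\mathbb E\big[\|\gamma\xi_{l+1}\|^4\mid\mathcal G_l\big]\le(2\gamma\bar L\varrho)^4=C(\gamma r^3)^2.\tag{5}$$

We subtract from $x_l$ the linear response to the noise in the contracting directions. Let $P_a$ be the spectral projector of $A(a)$ on $[-1,0]$. Set $Q_a=\mathrm I-P_a$ and $E_a=\mathrm I+\gamma A(a)$. For $w$ in the range of $P_a$, put $\mathcal E_a(w)=-\langle A(a)w,w\rangle_a\ge0$. Then
$$\gamma\mathcal E_a(w)\le\|w\|_a^2-\|E_aw\|_a^2\le2\gamma\mathcal E_a(w).\tag{6}$$

A *state* is a triple $\mathsf y=(x,a,w)$ with $w$ in the range of $P_a$. We attach to it
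$$z=x-w,\quad g=\|h(z)\|,\quad d=\|z-a\|,\quad u=r^2+\|w\|_a^2,$$
$$\mathcal E=\mathcal E_a(w),\quad f=h(x)-A(a)w,\quad\chi=\alpha u/r,$$
where the constant $\alpha\ge1$ is fixed below. Its *reset* is $\mathsf y^\circ=(x,x,0)$.

Start from $\mathsf y_0^-=\mathsf y_0=(x_0,x_0,0)$. Given $\mathsf y_l=(x_l,a_l,w_l)$, set
$$\mathsf y_{l+1}^-=(x_{l+1},a_l,w_{l+1}^-),\qquad w_{l+1}^-=E_{a_l}w_l+\gamma P_{a_l}\xi_{l+1}.$$
Toss a coin of bias $p_{l+1}=\gamma\chi/(1+\gamma\chi)$, with $\chi$ evaluated at $\mathsf y_{l+1}^-$. On heads, $\mathsf y_{l+1}$ is the reset of $\mathsf y_{l+1}^-$. Otherwise $\mathsf y_{l+1}=\mathsf y_{l+1}^-$. These coins exist only in the analysis.

Since $p_l=(1-p_l)\gamma\chi(\mathsf y_l^-)$, any function $\varphi$ of the state satisfies, for $l\ge1$,
$$\mathbb E\big[\varphi(\mathsf y_l^-)\mathbf 1\{\text{reset at }l\}\big]=\gamma\,\mathbb E\big[(\chi\varphi)(\mathsf y_l)\mathbf 1\{\text{no reset at }l\}\big].\tag{7}$$

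A subscript $l$ denotes evaluation at $\mathsf y_l$. Define
$$\mathcal D=g^2+ud^2+u\mathcal E/r+u^3/r^2.$$

**Lemma 2** *For suitable constants $\alpha$ and $\gamma_0$, we have $\sum_{l=0}^{2N}\mathbb E\mathcal D_l\le CNr^4$.*

*Proof.* Let $\mathcal W=V(z)+rd^2+\alpha'u^2/r$. Until $\alpha$ and $\alpha'$ are chosen, $C$ does not depend on them.

*Effect of a move.* From $\mathsf y_l$ to $\mathsf y_{l+1}^-$, the point $z$ becomes $z+\gamma f+\gamma Q_a\xi$. By (1), $f=h(z)+e$ with $\|e\|^2\le C(ud^2+u^2)$.

Apply the Lipschitz bound on $\nabla V$ to the increment $\gamma f$. Then apply (2) at $z+\gamma f$ to the increment $\gamma Q_a\xi$. The quadratic term in (2) is nonpositive on the range of $Q_a$. By (5), the conditional expected increase of $V(z)+rd^2$ is therefore at most
$$\gamma\Big[-v_{\min}g^2+C\big(g\|e\|+\gamma\|f\|^2+rd\|f\|+r^3(d+g+\|f\|)+r^4\big)\Big].$$
For $\gamma\le\gamma_0$, Young's inequality and $u\ge r^2$ bound this by $\gamma[-v_{\min}g^2/2+C(ud^2+u^2)]$.

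The new value of $u$ is $u_0+2\langle E_aw,\zeta\rangle_a+\|\zeta\|_a^2$, where $\zeta=\gamma P_a\xi$ and $u_0=r^2+\|E_aw\|_a^2\le u-\gamma\mathcal E$ by (6). By (5), its conditional mean square is at most $u^2-\gamma u\mathcal E+C\gamma r^3u$. Altogether,
$$\mathbb E[\mathcal W(\mathsf y_{l+1}^-)\mid\mathcal G_l]\le\mathcal W(\mathsf y_l)+\gamma\,\mathcal S(\mathsf y_l),$$
$$\mathcal S=-\tfrac12v_{\min}g^2+C(ud^2+u^2)+\alpha'\big(Cr^2u-u\mathcal E/r\big).\tag{8}$$

*Effect of a reset.* We have
$$V(x)-V(z)\le Cg\|w\|+\tfrac12\mathcal E+C(d+\|w\|)\|w\|^2.$$
This follows from (2) if $\|w\|\le1$, and from the Lipschitz bound on $\nabla V$ otherwise. Let $\varphi(\mathsf y)=\mathcal W(\mathsf y^\circ)-\mathcal W(\mathsf y)$. Young's inequality gives
$$\chi\varphi\le\tfrac14v_{\min}g^2+(1-\alpha)ud^2+\frac\alpha2\frac{u\mathcal E}r+C\alpha^2\frac{u^3}{r^2}-\alpha\alpha'\Big(\frac{u^3}{r^2}-r^2u\Big).\tag{9}$$

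*Conclusion.* Add (8) and (9), and choose $\alpha$ large, then $\alpha'$ large. Use $u^2\le u^3/r^2$ and $br^2u\le u^3/r^2+b^{3/2}r^4$ for $b>0$. This yields
$$\mathcal S+\chi\varphi\le-c\mathcal D+Cr^4.$$
The function $\varphi$ vanishes at reset states, so (7) gives $\mathbb E[\mathcal W(\mathsf y_l)-\mathcal W(\mathsf y_l^-)]=\gamma\mathbb E[(\chi\varphi)(\mathsf y_l)]$. Hence
$$\mathbb E\mathcal W(\mathsf y_{l+1}^-)-\mathbb E\mathcal W(\mathsf y_l^-)\le\gamma\big(-c\,\mathbb E\mathcal D_l+Cr^4\big).$$
Sum over $0\le l\le2N$, letting the algorithm make one more move. Since $\mathcal W(\mathsf y_0)-\inf\mathcal W\le\Delta\le\gamma Nr^4$, the lemma follows. ∎

We shall use three consequences of $u\ge r^2$:
$$\|f\|^2+\chi^2\|w\|^2\le C\mathcal D,\qquad\mathcal E+\chi\|w\|^2\le C\mathcal D/r,\qquad\|w\|^2+r\chi\le C\mathcal D/r^2.\tag{10}$$

### 4.3. The averaged output

By Lemma 2, $\mathbb E\mathcal D_{\tau+t}\le Cr^4$ for each $0\le t\le\ell$. Write
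$$z_{l+1}-z_l=\gamma f_l+\gamma Q_{a_l}\xi_{l+1}+\iota_{l+1},\qquad\iota_l=w_l^-\mathbf 1\{\text{reset at }l\}.$$
The variables $\iota_l-p_lw_l^-$ are martingale differences. By (7), (10) and $p_l\le\gamma\chi(\mathsf y_l^-)$,
$$\mathbb E\|p_lw_l^-\|^2\le C\gamma^2\,\mathbb E\mathcal D_l,\qquad\mathbb E\|\iota_l\|^2\le C\gamma\,\mathbb E\mathcal D_l/r.$$
Since $x=z+w$ and $1/r\le\gamma\ell\le2/r$, we obtain for $0\le t\le\ell$
$$\mathbb E\|x_{\tau+t}-x_\tau\|^2\le C\big(\ell^2\gamma^2r^4+\ell\gamma r^3+r^2\big)\le Cr^2.\tag{11}$$

Expand $h$ around $\overline S$ with (1). The linear terms cancel in the average, so
$$\|h(\overline S)\|\le\frac1{\gamma\ell}\Big\|x_{\tau+\ell}-x_\tau-\gamma\sum_{l=\tau}^{\tau+\ell-1}\xi_{l+1}\Big\|+\frac C\ell\sum_{l=\tau}^{\tau+\ell-1}\|x_l-x_\tau\|^2.$$
By (5) and (11), $\mathbb E\|h(\overline S)\|\le Cr^2$.

### 4.4. The number of pauses

We first bound the length of the path at resolution $\rho=\varrho/4$. Let $l_0=0$. While $l_j<2N$, let $l_{j+1}$ be the first $l>l_j$ at which a reset occurs, or $\|x_l-x_{l_j}\|>\rho$, or $l=2N$. Put $\mathcal V=\sum_j\|x_{l_{j+1}}-x_{l_j}\|$.

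**Lemma 3** *We have $\mathbb E\mathcal V\le C\gamma N(r^2+r^3/\rho)$.*

*Proof.* On $[l_j,l_{j+1})$, the point $a_l=a$ is constant. For $l_j\le l\le l_{j+1}$, define
$$\bar w_l=E_a^{\,l-l_j}w_{l_j},\qquad\tilde w_{l_j}=0,\qquad\tilde w_{l+1}=E_a\tilde w_l+\gamma P_a\xi_{l+1}.$$
Then $w_l=\bar w_l+\tilde w_l$ for $l<l_{j+1}$. With sums over $l_j\le l<l_{j+1}$,
$$x_{l_{j+1}}-x_{l_j}=\gamma\sum_lf_l+Y_j,\qquad Y_j=(\bar w_{l_{j+1}}-\bar w_{l_j})+\tilde w_{l_{j+1}}+\gamma\sum_lQ_a\xi_{l+1}.$$
By (5), (6) and optional stopping,
$$\mathbb E\Big[\|\tilde w_{l_{j+1}}\|_a^2+\gamma\sum_l\mathcal E_a(\tilde w_l)+\Big\|\gamma\sum_lQ_a\xi_{l+1}\Big\|^2\Big]\le C\gamma r^3\,\mathbb E[l_{j+1}-l_j].$$
On the range of $P_a$, the spectrum of $E_a$ lies in $[0,1]$. Using $(1-b)^2\le1-b^2$ on $[0,1]$, and then (6),
$$\|\bar w_{l_{j+1}}-\bar w_{l_j}\|_a^2\le\|\bar w_{l_j}\|_a^2-\|\bar w_{l_{j+1}}\|_a^2\le4\gamma\sum_l\big(\mathcal E_a(w_l)+\mathcal E_a(\tilde w_l)\big).$$
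Lemma 2 and (10) now give $\mathbb E\sum_j\|Y_j\|^2\le C\gamma Nr^3$.

Put $\Xi_j=\gamma\sum_l\|f_l\|$. If $\|x_{l_{j+1}}-x_{l_j}\|>\rho$, this norm is at most $2\Xi_j+4\|Y_j\|^2/\rho$. Otherwise the interval is the last one or ends with a reset, and we bound the norm by $\Xi_j+r+\|Y_j\|^2/r$.

By Lemma 2, (7) and (10), we have $\mathbb E\sum_j\Xi_j\le C\gamma Nr^2$, and the expected number of resets is at most $C\gamma Nr$. Since $\gamma Nr\ge1$, the lemma follows. ∎

While the current iterate is $x_l$ with $l_j\le l<l_{j+1}$, call $b=x_{l_j}$ the anchor. It lies within $\rho$ of the iterate. With $X_i$ the current memory locations, set
$$\Phi=\Big(\rho^4+\sum_i\pi_i\|b-X_i\|^4\Big)^{1/4}\ge\rho.$$
Initially $\Phi=\rho$. By Minkowski's inequality, the changes of anchor increase $\Phi$ by at most $\mathcal V$ in total.

A refresh changes $\Phi^4$ by at most $(2\rho^4-\Phi^4)/n$ in conditional expectation. By concavity, it changes $\Phi$ by at most $(2\rho-\Phi)/(4n)$ in conditional expectation.

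A refresh cannot increase the staleness $\mathsf d$, and $\mathsf d\le\rho+\Phi$. A pause therefore requires $\Phi>3\rho$ before the refresh. Thus $2\rho-\Phi$ is at most $-\rho$ at a pause and at most $\rho$ at a move. Summing up to iteration $K\wedge k$ and letting $k\to\infty$ gives
$$\mathbb E[\#\text{pauses}]\le2N+\frac{4n}\rho\,\mathbb E\mathcal V\le CN\big(1+n\gamma^{3/2}r^{1/2}+n\gamma^2\big).$$
This completes the proof of Theorem 1. ∎

## 5. PROOF OF THE LOWER BOUND

The model is a chain of blocks. In each block, one coordinate must first travel far, which makes the memory stale. The resulting noise feeds a vector $y$. The rest of the block can be crossed only while $y$ is small.

### 5.1. The potential

Let $r=(2\epsilon)^{1/4}$, which is as small as we wish for $n\ge n_0$. For an integer $M\ge0$, take $b_\star=\lfloor(10(M+1)r^3)^{-1}\rfloor$ blocks.

The variable $x$ consists of scalars $z_1,z_2,\dots$, with $M+1$ consecutive ones per block, and of one vector $y_b\in\mathbb R^n$ per block. Let $b(j)$ be the block of $z_j$. Set $m_j=M$ if $z_j$ is the first scalar of its block, and $m_j=0$ otherwise.

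Fix two smooth nondecreasing functions:

- $\sigma$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$;
- $\beta$ takes values in $[0,6]$, with $\beta'=1$ on $[-2,2]$ and $\beta'=0$ outside $[-3,3]$.

Define $W_j$ by $W_j(0)=0$ and $W_j'(z)=-\sigma(|z|)\,(1-\sigma(z-m_j-1))$. Let $G_1=1$ and $G_j=\sigma(z_{j-1}-m_{j-1})$ for $j\ge2$. Set
$$O_j=\sum_{l>j}\sigma(2z_l),\qquad\omega_j=\sigma(\|y_{b(j)}\|^2)\big(1-\sigma(2O_j)\big),$$
$$\mathcal U(x)=\sum_j\Big\{W_j(z_j)-G_j\,\beta(z_j)\,(1-\omega_j)\Big\}+\frac12\sum_b\|y_b\|^2.$$
Write $F_j=-\partial\mathcal U/\partial z_j$.

**Lemma 4** *With an absolute constant $C$, the following hold.*

*(a) $\|\nabla^2\mathcal U\|,\|\nabla^3\mathcal U\|\le C$, and $\mathcal U(0)-\inf\mathcal U\le r^{-3}$.*

*(b) $0\le F_j\le C$, and $F_j=0$ if $z_j\ge m_j+3$. Also $\nabla_{y_b}\mathcal U=\kappa_b(x)y_b$ with $1\le\kappa_b\le C$.*

*(c) If $|z_j|\le1/2$ and $z_l=0$ for all $l>j$, then $F_j=G_j\big(1-\sigma(\|y_{b(j)}\|^2)\big)$.*

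*(d) If the last scalar coordinate is zero, then $\|\nabla\mathcal U\|\ge1$.*

*Proof.* The terms $W_j-G_j\beta(z_j)$ involve two consecutive scalars and have bounded derivatives. The term $G_j\beta(z_j)\omega_j$ vanishes with all its derivatives unless $O_j<1$ and, for $j\ge2$, $z_{j-1}>1$. At any point, at most two indices meet these conditions.

The function $O_j$ is nonnegative with a bounded Hessian, so $\|\nabla O_j\|^2\le CO_j$. Each of the two remaining terms thus has bounded derivatives up to order three. Each block contributes at least $-(10M+9)$, and $\mathcal U(0)\le0$. This proves (a).

Differentiation gives (b) and (c). In particular, every term of $F_j$ is nonnegative.

For (d), use (b) if some $\|y_b\|\ge1$. Otherwise all $\omega_j$ vanish nearby. Take the first $j$ with $z_j<m_j+2$. Then $G_j=1$ and $F_j\ge\sigma(|z_j|)+\beta'(z_j)\ge1$. ∎

### 5.2. The latent model

Let $U(s)=r^3\mathcal U(s/r)$, so that $\|\nabla^2U\|\le1/2$. Take $\Theta=\mathsf Z=\mathbb R^q$, with $\mu$ the Lebesgue measure, $s_i(z)=z$ and $\phi(\theta)=\theta$. Let $h_i$ be the density of $\mathcal N(0,\Sigma_i)$. Choose $\psi+\mathsf R$ to be the convex conjugate of $\|s\|^2/2-U(s)$, and start at $\widehat S^0=0$.

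For part (ii), take $\Sigma_i=\mathrm I$. For part (i), let $v_i\in\mathbb R^n$ be the $i$-th basis vector minus $n^{-1}(1,\dots,1)$. On the first scalar $t$ and the vector $y$ of each block, define
$$\Sigma_i(t,y)=\big(t+\tfrac12\langle v_i,y\rangle,\ y+\tfrac12t\,v_i\big),$$
and let $\Sigma_i$ be the identity on the other coordinates. In both cases, the $\Sigma_i$ have spectrum in $[1/2,3/2]$ and average $\mathrm I$. Therefore
$$\mathsf T(s)=s-\nabla U(s),\quad\bar s_i(\theta)=\Sigma_i\theta,\quad B=\mathrm I-\nabla^2U,\quad h=-\nabla U,\quad V=U-\tfrac12\|\nabla U\|^2.$$

Since $\nabla U$ is $\frac12$-Lipschitz, $V\ge\inf U$. Hence $V(0)-\inf V\le1$.

To bound $L_{\dot V}$, it remains to bound $\nabla^3U[\nabla U]$. Locally, $\nabla^2\mathcal U$ does not depend on a vector $y_b$ with $\|y_b\|^2>2$. By Lemma 4(b), the other coordinates of $\nabla U$ have total norm at most $Cr^2\sqrt{b_\star(M+1)}\le C$. So A1 to A4 hold with the stated constants.

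By Lemma 4(d), every $s$ whose last scalar coordinate is zero has $\|h(s)\|^2\ge2\epsilon$.

From now on, $x_k=\widehat S^k/r$, and constants may depend on $\Gamma$. Put $\theta_k=x_k-r\nabla\mathcal U(x_k)$. Algorithm 1 reads
$$x_{k+1}=x_k-\gamma_{k+1}r\nabla\mathcal U(x_k)+\gamma_{k+1}\zeta_{k+1},$$
$$\zeta_{k+1}=(\Sigma_{J_{k+1}}-\mathrm I)\theta_k-\lambda_{k+1}\big(\mathsf m_{J_{k+1}}-\bar{\mathsf m}\big).\tag{12}$$
Here $\mathsf m_i=\mathsf S_{k+1,i}/r$ equals $\Sigma_i\theta_{k'}$ for some $k'\le k$, and $\bar{\mathsf m}$ is the mean entry. Let $\mathbb E_k$ denote expectation over $J_{k+1}$ alone. Then $\mathbb E_k\zeta_{k+1}=0$.

Let $k_j$ be the first time at which $z_j>m_j+1$. Lemma 4(b), Lemma 4(c) and induction on $k$ show the following, for $j\ge2$. The scalars $z_l$ with $l\ge j$, and the vectors $y_b$ of the blocks starting at or after $j$, vanish up to time $k_{j-1}$. The same coordinates vanish in all memory entries computed at earlier times.

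A block is *finished* at the time $k_j$ of its last scalar.

### 5.3. Crossing one block

In part (i), we have $nr^2\ge1$. Take $N_0=\lfloor pn\rfloor$ and $M=\lceil C_1(nr^2)^{1/3}\rceil$. We choose $p$ small, then $C_1$ large, then $n_0$ large. The constants $C$ below do not depend on these choices.

**Lemma 5** *Let $b\ge2$, and condition on the past up to the time $k_*$ at which block $b-1$ is finished. Block $b$ is finished by time $k_*+N_0$ with probability at most $1/8$.*

*Proof.* Let $t$ be the first scalar of block $b$, and let $y=y_b$. Superscripts denote components.

*Step 1: the block stays bounded.* Let $\vartheta$ be the minimum of $k_*+N_0$ and the first time at which $\|(t,y)\|>3M$. Before $\vartheta$, the $(t,y)$ part of $\theta_k$ has norm at most $4M$. That of each memory entry has norm at most $6M$, and it is nonzero for at most $pn$ entries. So the $(t,y)$ part of $\zeta_{k+1}$ has norm at most $14\Gamma M$.

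We have $\sum_{k_*\le k<\vartheta}\gamma_{k+1}^2\le\Gamma^2p$, and the drift contracts $y$. Doob's inequality therefore gives an event $\Omega$, of probability at least $1-Cp$, on which
$$\Big|\sum_{k_*\le k'<k}\gamma_{k'+1}\zeta^t_{k'+1}\Big|\le M/4\quad\text{and}\quad\|y_k\|\le M\qquad\text{for }k_*\le k\le\vartheta.$$
The drift of $t$ lies in $[0,1]$ at each step and vanishes above $M+3$. On $\Omega$ we thus have $|t_k|\le2M$, which forces $\vartheta=k_*+N_0$. Also $t_k\ge M/2$ on $\Omega$, from the first time $k^\dagger$ at which $t>M+1$ until $\vartheta$.

*Step 2: the vector $y$ is rarely small.* Let $\vartheta'$ be the minimum of $\vartheta$ and the first time after $k^\dagger$ at which $t<M/2$. For $k^\dagger\le k<\vartheta'$, (12) gives
$$\zeta^y_{k+1}=\tfrac12\theta_k^t\,v_{J_{k+1}}+\zeta',\qquad M/2\le\theta_k^t\le4M,\qquad\mathbb E_k\|\zeta'\|^2\le36\Gamma^2pM^2.$$
We have $\|v_i\|^2=1-1/n$ and $n^{-1}\sum_iv_iv_i^T\preceq\mathrm I/n$. For $p$ small and $n$ large, and every unit vector $v$, it follows that
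$$\mathbb E_k\|\zeta^y_{k+1}\|^2\ge M^2/25,\qquad\mathbb E_k\langle v,\zeta^y_{k+1}\rangle^2\le M^2/200.\tag{13}$$

Let $\Psi(y)=(1+\|y\|^2)^{-1}$. Then $\nabla^2\Psi=-2\Psi^2\mathrm I+8\Psi^3yy^T$ and $\|\nabla^3\Psi\|\le C\Psi^2$. Moreover $\Psi$ varies by a bounded factor over unit distances.

The drift multiplies $\Psi$ by a factor in $[1,1+C\gamma_{k+1}r]$. The noise increment has norm at most $CM/\sqrt n$, which tends to zero because $M=O(n^{1/3})$. A Taylor expansion and (13) give
$$\mathbb E_k\Psi(y_{k+1})\le\Psi(y_k)+C\gamma_{k+1}r\,\Psi(y_k)-\frac{\gamma_{k+1}^2M^2}{100}\Psi(y_k)^2.$$
Maximizing over the value of $\gamma_{k+1}\Psi(y_k)$, we obtain for every admissible step size
$$\mathbb E_k\Psi(y_{k+1})-\Psi(y_k)+\gamma_{k+1}r\,\Psi(y_k)\le Cr^2/M^2.$$
Let $\mathcal T=\sum_{k^\dagger\le k<\vartheta'}\gamma_{k+1}r\,\mathbf 1\{\|y_k\|^2\le2\}$. Since $0\le\Psi\le1$, summation gives
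$$\mathbb E\mathcal T\le3+CN_0r^2/M^2.\tag{14}$$

*Step 3: the other scalars need $y$ to be small.* For each of the other $M$ scalars $z_j$ of the block, let $\nu_j$ be the first time at which $|z_j|>1/2$. Before $\nu_j$, Lemma 4(c) gives $0\le F_j\le\mathbf 1\{\|y\|^2\le2\}$. The $z_j$ components of all memory entries are then at most $1$ in absolute value, so $|\zeta^{z_j}|\le2\Gamma$.

Let $\mathcal M_j$ be the sum of $\gamma_{k+1}\zeta_{k+1}^{z_j}$ over $k_*\le k<\nu_j\wedge(k_*+N_0)$. It satisfies $\mathbb E|\mathcal M_j|\le C\sqrt p$.

Suppose that $\Omega$ holds and that the block is finished by time $k_*+N_0$. The intervals $[k_{j-1},\nu_j)$ are then disjoint and lie in $[k^\dagger,\vartheta')$. On each of them, $|z_j|$ goes from $0$ to more than $1/2$. Hence
$$M/2\le\mathcal T+\sum_j|\mathcal M_j|.$$
By (14) and Markov's inequality, the probability in the lemma is at most
$$C\big(\sqrt p+1/M+nr^2/M^3\big)\le1/8.\qquad∎$$

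### 5.4. End of the proof of Theorem 2

*Part (i).* For $\epsilon\le cn^{-4/11}$ with $c$ small, we have $b_\star\ge4$. Suppose that block $b_\star-1$ is finished within $N_0(b_\star-2)/2$ iterations. Then at least half of the blocks $2,\dots,b_\star-1$ were crossed in at most $N_0$ iterations each. By Lemma 5 and Markov's inequality, this has probability at most $1/4$.

Otherwise the last block vanishes in all these iterates, and none of their linear combinations is $\epsilon$-stationary. Finally,
$$N_0(b_\star-2)/2\ \ge\ \frac{c\,n}{Mr^3}\ \ge\ c\,n^{2/3}\epsilon^{-11/12}.$$

*Part (ii).* Take $M=0$, $\Sigma_i=\mathrm I$ and $N_0=\lfloor p\sqrt n/r\rfloor$. Here $\sqrt n\,r\le2$. Fix $j\ge2$, condition on the past at time $k_{j-1}$, and define $\nu_j$ as above.

For $k\ge k_{j-1}$, let $D_k=n^{-1}\sum_i(\mathsf m_i^{z_j}-x_k^{z_j})^2$ and $\delta_k=\mathbb E[D_k\mathbf 1\{k<\nu_j\}]$. Before $\nu_j$, the drift of $z_j$ is at most $\Gamma r/\sqrt n$ per step. The conditional variance of its increment is at most $\gamma_{k+1}^2\lambda_{k+1}^2D_k\le D_k/(4n)$. A refreshed entry differs from $z_j$ by at most $r$. Hence $\delta_{k_{j-1}}\le r^2$, and Young's inequality gives
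$$\delta_{k+1}\le\Big(1-\frac1n\Big)\Big(1+\frac1{2n}+\frac1{4n}\Big)\delta_k+Cr^2\le\Big(1-\frac1{4n}\Big)\delta_k+Cr^2.$$

So $\delta_k\le Cnr^2$. Over $N_0$ iterations, stopped at $\nu_j$, the drift of $z_j$ is at most $\Gamma p$. Its martingale part has variance at most $CN_0r^2\le Cp$. For $p$ small, the conclusion of Lemma 5 therefore holds again. The counting argument of part (i) applies, with
$$N_0(b_\star-2)/2\ \ge\ c\sqrt n\,r^{-4}\ \ge\ c\sqrt n/\epsilon.\qquad∎$$
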